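# Simplicity and the emergence of norms in heterogeneous populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a finite population whose predictions generate the process it is trying to predict, as in Gayer and Gilboa (2014). Each agent uses analogies with effectively approximable weights, together with a rich, effectively listed set of theories weighted by algorithmic simplicity. Agents may differ in their theories, languages, similarity judgments and payoffs. The outcome responds to their beliefs in a self-reinforcing way, as under majority choice between two conventions or in the minimum-effort game. We prove that, unless exact ties recur forever, a norm emerges almost surely under any computable law for the exogenous variables. Every agent becomes certain of the next outcome and is right, and analogical reasoning becomes negligible. No agent needs to give the realized path positive probability. Without exogenous variables, the paths that can emerge in this way are exactly the K-trivial sequences. Hence a population may follow a norm that no computable theory describes.

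*JEL classification:* C7, D8

*Keywords:* Social norms; Rule-based reasoning; Case-based reasoning; Heterogeneous beliefs; Algorithmic complexity

## 1. Introduction

Imagine a population that plays a coordination game over and over. Each member forecasts the collective outcome and acts on her forecast, and these actions produce the next observation. She relies partly on analogies to earlier periods, and partly on general theories, among which she favors the simple ones. Will the members come to expect the same thing? If so, will their expectations rest on theories or on precedents?

Lewis (1969) based convention on shared standards of induction. But simplicity depends on language (Goodman, 1955), and people can hardly be assumed to agree on it exactly. Solomonoff (1964) showed that universal languages agree on simplicity up to a constant. This is enough to learn a computable exogenous process (Solomonoff, 1978). It is less reassuring when the process is endogenous. A constant factor can decide a vote, and the vote determines the evidence that everyone sees next.

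Gayer and Gilboa (2014, henceforth GG) formalized these questions in the model of Gilboa, Samuelson and Schmeidler (2013). They showed that analogies, if their weights decay at most polynomially, take over in almost every exogenous state. They argued that endogenous processes favor theories instead, and that this may explain norms. Their endogenous results assume that all agents hold the same beliefs. Theories then dominate *if* some theory is never refuted, and analogies cannot dominate forever *if* some theory imitates them. These results do not establish that a norm emerges. GG also point to a difficulty with heterogeneous beliefs (their Section 5.4): those who are slow to adopt a theory may refute it for those who were quick.

We prove that a norm does emerge when theories are weighted by simplicity in the algorithmic sense. Each of finitely many agents has an effective list of theories, rich enough to fit any finite data, and measures complexity in a universal language of her own. The outcome is a self-reinforcing function of their beliefs. This covers GG's model of common beliefs, majority choice between two conventions, and games in which the outcome is an order statistic of the actions. As in GG's Observation 1, we exclude ties that recur forever. Theorem 1 states that, for almost every sequence of exogenous characteristics, the theories that correctly predict the next outcome come to carry essentially all of every agent's relevant weight. The same holds for any such agent who merely watches the population.

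This does not mean that the population settles on a theory. Theorem 2 identifies the paths that can emerge in the absence of exogenous characteristics. They form a countable class, known as the K-trivial sequences, which is strictly larger than the class of computable sequences. On a noncomputable path each theory is eventually refuted, although from some point on no agent makes a mistake.

The standard route to convergence of beliefs is absolute continuity (Blackwell and Dubins, 1962; Kalai and Lehrer, 1993). Nachbar (1997) showed how demanding this condition is when beliefs themselves generate play. Leike, Taylor and Fallenstein (2016) secure it by giving all agents a common reflective oracle, which places the agents inside their own hypothesis class. Our agents have no such device, and the realized path may have probability zero for all of them. The result is also not a general property of simplicity priors. Neth (2023) discusses failures of convergence between computable approximations to Solomonoff's prior. Using a construction of Hutter and Muchnik (2007), we show that Theorem 1 is false for Solomonoff's prior itself.

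The proof exploits GG's requirement that a theory commit to a prediction at every history. Weight placed on a theory can *support* a path in many periods, but can *oppose* it only once, since the theory is then refuted. We turn this asymmetry into a bound on how much successive approximations to the path can be revised. A theorem of Nies (2005) then converts the bound into convergence.

Section 2 sets out the model. Section 3 presents the emergence theorem, and Section 4 describes the paths that emerge. Section 5 examines the assumptions. Proofs are in Appendix A.

## 2. Framework

### 2.1. Theories and analogies

In each period $t=0,1,\ldots$ a characteristic $x_t\in X$ is observed and an outcome $y_t\in Y$ follows. Both sets are finite, and $|Y|\ge2$. A *state* is a pair of sequences $\omega=(x,y)$. Its period-$t$ *history* is
$$h_t=(x_0,y_0,\ldots,x_{t-1},y_{t-1},x_t).$$

A *theory* $f$ assigns an outcome to every history. It is *unrefuted* at $h_t$ if $f(h_j)=y_j$ for all $j<t$. An *analogy* is a quadruple $(j,t,a,a')$ with $j<t$ and $a,a'\in X$. It *applies* at $h_t$ if $x_j=a$ and $x_t=a'$, and it then predicts $y_j$.

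An agent has a list of theories $f_0,f_1,\ldots$ and a nonnegative weight function $\phi$ on their indices and on the analogies. Its total weight $\|\phi\|$ is finite and need not be normalized. For a history $h$ and an outcome $v$, let $R(h,v)$ be the weight of the unrefuted theories that predict $v$. Let $C(h,v)$ be the weight of the applicable analogies that predict $v$. The agent's belief at $h$ is the vector
$$W(h,\cdot)=R(h,\cdot)+C(h,\cdot).$$

Along a state $\omega$, the weight relevant in period $t$ consists of $R(h_t,y_t)$ and the remainder
$$D(\omega,t)=\sum_{v\ne y_t}R(h_t,v)+\sum_{v\in Y}C(h_t,v).$$
A theory is first refuted at most once, and an analogy concerns a single period. Therefore, at every state,
$$\sum_{t\ge0}D(\omega,t)\le\|\phi\|. \tag{1}$$

### 2.2. Simplicity

A nonnegative array is *enumerable* if it is the pointwise limit of a computable nondecreasing sequence of nonnegative rational arrays, each given with a finite support. An enumerable summable array $w$ is *universal* if, for every enumerable summable array $e$, there is $c>0$ such that $w\ge ce$. The standard example is $w(k)=2^{-K(k)}$, where $K(k)$ is the length of the shortest description of $k$ in any optimal prefix-free language (see Downey and Hirschfeldt, 2010).

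An agent is *simplicity-based* if the following hold.

- **(S1)** The map $(k,h)\mapsto f_k(h)$ is computable, and every function from a finite set of histories to $Y$ is the restriction of some $f_k$.
- **(S2)** The theory weights $k\mapsto\phi(k)$ are universal.
- **(S3)** The weights of the analogies are enumerable.

Condition (S1) is met by the polynomial-time theories, by the primitive recursive ones, and by those that Peano arithmetic proves to be defined everywhere. It excludes the set of *all* computable theories, which has no effective listing. Condition (S3) allows any computable summable specification of similarity and memory.

### 2.3. The population

There are $N<\infty$ agents, each with her own list and weights. A *response* is a function $G(h,W)\in Y$ of the history and the profile of beliefs $W=(W_1,\ldots,W_N)\in(\mathbb R_+^Y)^N$. We require that $G$ be computable on rational profiles.

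A response is *self-reinforcing* if there is $\kappa>0$ such that, for all $h,W,v$ and all $\Delta\ge0$,
$$G(h,W)=v\ \text{ and }\ \Delta_i(v)>\kappa\sum_{v'\ne v}\Delta_i(v')\ \text{ for all }i\quad\Longrightarrow\quad G(h,W+\Delta)=v. \tag{2}$$
That is, an outcome is not overturned when every agent receives additional weight that overwhelmingly favors it. In the following examples, ties are broken by a fixed order.

**Example 1 (common beliefs).** There is one agent, representing the population, and $G$ selects a maximizer of her belief. This is GG's endogenous process. Condition (2) holds with $\kappa=1$.

**Example 2 (two conventions).** Let $Y=\{0,1\}$. Agent $i$ receives a rational payoff $u_i(v)>0$ if she chooses $v$ and the outcome is $v$, and zero otherwise. She maximizes $u_i(v)W_i(v)$. The outcome is a nonconstant nondecreasing function of the choices, such as a weighted majority. Thus an agent may also stand for one of finitely many types in a large population. With $\kappa=\max_{i,v,v'}u_i(v')/u_i(v)$, everyone who chose $v$ still does so after the change in (2). Hence (2) holds.

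**Example 3 (order statistics).** Let $Y$ be ordered. Agent $i$ chooses the least $a$ such that $\sum_{v\le a}W_i(v)\ge q_i\sum_vW_i(v)$, where $q_i\in(0,1)$ is rational. This is a best reply when overshooting and undershooting have linear costs. The outcome is a fixed order statistic of the choices, such as the median, or the minimum as in Van Huyck, Battalio and Beil (1990). Let $\kappa$ be the largest of the numbers $q_i/(1-q_i)$ and $(1-q_i)/q_i$. After the change in (2), choices that were at most $v$ remain at most $v$, and choices that were at least $v$ remain at least $v$. The order statistic is therefore still $v$.

A state is *regularly generated* if, for all sufficiently large $t$, the function $G(h_t,\cdot)$ equals $y_t$ on a neighborhood of the agents' profile of beliefs at $h_t$. The initial history may be arbitrary. In the examples, it suffices that from some period on the outcomes be produced by $G$ and no agent be exactly indifferent between best replies.

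## 3. The emergence of norms

### 3.1. Convergence

We call a state $\omega$ a *norm* if, for **every** simplicity-based agent,
$$\frac{R(h_t,y_t)}{\sum_{v\in Y}W(h_t,v)}\longrightarrow1. \tag{3}$$
Equivalently, $D(\omega,t)=o(R(h_t,y_t))$. The definition does not refer to any particular population.

**Theorem 1.** *There is a set $\mathcal X\subset X^{\mathbb N}$, of probability one under every computable probability measure, with the following property. For every finite population of simplicity-based agents and every self-reinforcing response, each regularly generated state $(x,y)$ with $x\in\mathcal X$ is a norm.*

The set $\mathcal X$ contains every computable sequence, since the point mass on such a sequence is a computable measure. In particular, the condition on $x$ is vacuous when $|X|=1$.

The theorem has three implications. First, coordination becomes complete: in each of the examples, every agent chooses the realized outcome in all but finitely many periods. This is so even if the agents have conflicting preferences over conventions. Second, a newcomer who uses another language and other theories learns the same norm from the record. Third, for every agent,
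$$\frac{\sum_vC(h_t,v)}{\sum_vR(h_t,v)}\longrightarrow0.$$

The last statement gives the contrast that GG were after. Take a simplicity-based agent whose analogical weights satisfy their polynomial lower bound. If characteristics and outcomes are uniformly random, their Proposition 3 says that this ratio tends to infinity almost surely. If the characteristics remain uniformly random but the outcomes are regularly generated as in Theorem 1, it tends to zero almost surely.

### 3.2. Discussion

It is tempting to argue that the population's behavior is itself a theory, which the agents will eventually discover. This argument is unavailable. Universal weights are not computable, and Section 4 shows that the behavior they generate need not be computable either.

Instead, imagine an analyst who approximates all the weights from below, in stages, and calculates the resulting path at each stage. These stages are a device of the proof, and are distinct from the periods of play. Each provisional path has a finite description. Every agent therefore gives weight to a theory that follows it for a long time, although she knows nothing about the other agents.

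The stages can be arranged so that this weight appears just after the provisional path is calculated. A provisional outcome thus gains support, in every agent's eyes, for as long as it stands. By (2), overturning it requires comparable new weight on the opposing side. The same supporting weight serves many periods at once, whereas by (1) opposing weight serves only one. Since total weight is finite, so is the total support lost in revisions.

The last step shows that such a bound makes the record of revisions useless for statistical testing. This implies that the support a correct prediction receives after it has settled is eventually much larger than $D(\omega,t)$.

## 4. Which norms emerge?

Let $|X|=1$, so that a state is a sequence $y$. With unrestricted weights, GG show that every state can be generated endogenously. Simplicity changes this conclusion.

Write $y|n$ for the first $n$ terms of $y$. The sequence is *K-trivial* if $K(y|n)\le K(n)+O(1)$, that is, if its initial segments are no harder to describe than their lengths. Every computable sequence is K-trivial. Chaitin showed that there are only countably many K-trivial sequences, and Solovay showed that some are not computable (see Bienvenu and Shen, 2014, Theorems 2 and 3).

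**Theorem 2.** *Let $|X|=1$.*

*(a) Every state that is regularly generated by a finite population of simplicity-based agents with a self-reinforcing response is K-trivial.*

*(b) Let $y$ be K-trivial. Then $y$ is a norm. Moreover, given any simplicity-based agent, one can raise finitely many of her theory weights so that, along $y$, her belief is uniquely maximized by $y_t$ in every period.*

In Examples 1–3, (3) implies that all agents eventually have $y_t$ as their unique choice, so every norm is regularly generated. All these populations therefore sustain exactly the same states, given suitable initial histories. Languages, payoffs and analogies affect which norm is selected, but not which norms can persist.

Applying part (b) to a noncomputable K-trivial sequence gives the following.

**Corollary 1.** *Let $|X|=1$. There is a simplicity-based agent for whom the process of Example 1 has no ties and generates a norm along which every computable theory is wrong infinitely often.*

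Indeed, a computable theory with finitely many errors could be corrected to compute the state. Thus convergence to rule-based reasoning is weaker than convergence to a rule. The theories that fail in a given period carry a vanishing share of the surviving weight, and yet each theory fails in the end. Viewed as a prior over paths, any agent's theory weights give this state probability zero.

## 5. Variants

### 5.1. Agreement up to a constant

One might suspect that Theorem 1 only uses the fact that the agents' weights are within constant factors of one another. This is not enough.

Let $|X|=1$ and $Y=\{0,1\}$. Take a list satisfying (S1), and a noncomputable $y$ in which 1 has limiting frequency $2/3$. The proof of GG's Proposition 4 gives weights that strictly predict $y_t$ in every period. Under these weights the unrefuted theories weigh $3/(t+5)^2$, and each period-$t$ analogy weighs $(t+5)^{-3}$.

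Let two agents hold these weights, and let a third differ only in multiplying the analogical weights by 10. The majority generates $y$. The third agent's analogies favor 1 by $(10/3+o(1))t^{-2}$, which eventually exceeds the weight of all her unrefuted theories. She is therefore wrong in a third of the periods.

### 5.2. Solomonoff's prior

Solomonoff's prior allows programs to read an unbounded random input and to fall silent. Formally, a *semimeasure* is a function $M$ from binary strings to $[0,1]$ with $M(\sigma)\ge M(\sigma0)+M(\sigma1)$. It is *universal* if it is enumerable and dominates every enumerable semimeasure up to a constant. An agent who uses $M$ has the belief $W(\sigma,v)=M(\sigma v)$.

**Proposition 1.** *There are three agents with universal semimeasures such that, along the path generated by their majority prediction, no agent is ever indifferent and one agent is wrong with limiting frequency $1/3$.*

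Here weight can wait at one history and later move forward, so that the same weight overturns many provisional outcomes. Under GG's definition of a theory this cannot happen.

### 5.3. Other responses and ties

Some restriction on the response is necessary. If the outcome is always one that a given agent considers least likely, then (3) fails for her.

Plurality voting among three or more outcomes need not satisfy (2), because an agent can change the winner by moving between two losing alternatives. We do not know whether Theorem 1 extends to that response. We also leave open whether exact ties can recur forever in Examples 1–3, and whether the effective listing in (S1) can be dropped. The theorem gives no bound on the time needed to coordinate.

### 5.4. Main messages

In the self-reinforcing environments studied here, and barring recurrent ties, a preference for algorithmic simplicity leads a finite population to a norm. Its members need not share a language, a set of theories or a notion of similarity. In the long run their agreement rests on theories rather than analogies, but it need not rest on any one theory.

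## Appendix A. Proofs

### A.1. Preliminaries

Computability notions may be taken relative to an oracle $Z$, and $Z\oplus A$ denotes joint access to $Z$ and $A$. Finite strings are coded as integers, and sets of integers as binary sequences. Let $m^Z$ be a universal array relative to $Z$, and write $m$ when there is no oracle. A sequence $A$ is *K-trivial relative to $Z$* if $m^Z(A|n)\ge c\,m^Z(n)$ for some $c>0$ and all $n$. Without an oracle, this is the definition in Section 4.

A *$Z$-test* is a sequence of open subsets of $\mathbb R$ whose Lebesgue measures have a finite sum, and which can be uniformly enumerated from $Z$ as unions of rational intervals. A real is *$Z$-random* if it lies in only finitely many members of each $Z$-test. This is Solovay's form of Martin-Löf randomness.

We use three known results, all presented in Downey and Hirschfeldt (2010).

**(F1)** (Chaitin, 1975.) There is a random real $\rho\in(0,1)$ that is the limit of a computable sequence of rationals $0=\rho_0<\rho_1<\cdots$.

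**(F2)** (The universal oracle test.) There are open sets $U_d^Z$, enumerable uniformly in $d$ and $Z$ and of measure at most $2^{-d}$, such that $\bigcap_dU_d^Z$ is the set of reals in $(0,1)$ that are not $Z$-random.

**(F3)** (Nies, 2005, in its standard relativized form.) If $A$ is K-trivial relative to $Z$, then $m^{Z\oplus A}=O(m^Z)$. Consequently every $Z$-random real is $(Z\oplus A)$-random, and every sequence computable from $Z\oplus A$ is K-trivial relative to $Z$.

Fix $\rho$ as in (F1), put $\delta_s=\rho_{s+1}-\rho_s$, and define
$$\mathcal X=\{x\in X^{\mathbb N}:\rho\text{ is }x\text{-random}\}.$$

A standard argument shows that $\mu(\mathcal X)=1$ for every computable probability measure $\mu$. The sets
$$V_d=\{r:\mu\{x:r\in U^x_{2d}\}>2^{-d}\}$$
are uniformly effectively open. By Fubini's theorem and Markov's inequality, $V_d$ has measure at most $2^{-d}$. Hence $\rho\notin V_d$ for all large $d$. By (F2), the complement of $\mathcal X$ has $\mu$-probability at most $2^{-d}$ for all such $d$.

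**Lemma 1.** *Suppose that $\rho$ is $Z$-random, that $(e_t)$ is summable and enumerable relative to $Z$, and that $\tau:\mathbb N\to\mathbb N$ is computable from $Z$. Then $e_t=o(\rho-\rho_{\tau(t)})$.*

*Proof.* For each positive integer $L$, the intervals $(\rho_{\tau(t)},\rho_{\tau(t)}+Le_t)$ form a $Z$-test. Since $\rho>\rho_{\tau(t)}$, we have $\rho-\rho_{\tau(t)}\ge Le_t$ for all large $t$. □

### A.2. Proof of Theorem 1

Let $\omega=(x,y)$ be regularly generated from period $T$ on, with $x\in\mathcal X$. At all histories of each period $t<T$, redefine $G$ to be the constant $y_t$. This preserves computability and (2), so we may assume that $T=0$.

Write $f_{i,k}$ and $\phi_i$ for agent $i$'s theories and weights. For a nonnegative summable array $\psi$, let $W_i^\psi$ and $D_i^\psi$ be defined as in Section 2.1 with $\psi$ in place of $\phi_i$. Both are linear in $\psi$, and (1) holds for $\psi$.

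#### A.2.1. An approximation that reinforces its own predictions

**Lemma 2.** *There are $c>0$, computable indices $k(i,s)$, and computable, finitely supported rational arrays $\phi_i^s\uparrow\phi_i$ with the following properties. Put*
$$g_s(h)=G\Big(h,\big(W_i^{\phi_i^s}(h,\cdot)\big)_{i\le N}\Big).$$
*Then, for all $i$ and $s$:*

*(i) $f_{i,k(i,s)}$ agrees with $g_s$ at all histories of periods $0,\ldots,s$;*

*(ii) $\phi_i^{s+1}(k(i,s))-\phi_i^s(k(i,s))\ge c\,\delta_s$.*

*Proof.* Fix approximations $\hat\phi_i^p\uparrow\phi_i$ witnessing enumerability. For each integer $d\ge1$, run the following procedure, starting with $p_0=0$.

Given $p_s$, set $\phi_i^s=\hat\phi_i^{p_s}$. This determines $g_s$. For each $i$, search for an index $k(i,s)$ that satisfies (i) and has $\phi_i^s(k(i,s))=0$. The search ends: since $|Y|\ge2$, a finite table of predictions has arbitrarily many incompatible finite extensions, so by (S1) infinitely many indices satisfy (i). Then wait for $p_{s+1}>p_s$ such that
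$$\hat\phi_i^{p_{s+1}}(k(i,s))\ge4^{-d}\delta_s\quad\text{for all }i.$$
If there is no such $p_{s+1}$, procedure $d$ makes no further selections.

Let $e_i(k)$ be the sum of $2^{-d}\delta_s$ over all pairs $(d,s)$ for which procedure $d$ selects $k(i,s)=k$. This array is enumerable, with sum at most 1. By (S2) and the finiteness of the population, there is $c_0>0$ such that $\phi_i(k)\ge c_0e_i(k)$ for all $i$ and $k$.

Choose $d$ with $c_02^{-d}>4^{-d}$. Then every wait in procedure $d$ ends. That procedure gives the required objects, with $c=4^{-d}$. □

#### A.2.2. The bound on revisions

Let $\omega^s=(x,y^s)$ be the state generated by $g_s$, so that $y_t^s=g_s(h_t(\omega^s))$ for all $t$. These states are computable from $x$, uniformly in $s$.

Call a stage $s$ a *revision* if $y^s$ and $y^{s+1}$ differ in one of the periods $0,\ldots,s$. Let $n_s$ be the first such period. Let $b_s$ be the least $b\in[n_s,s]$ such that $y^b,\ldots,y^s$ all agree on $[0,n_s]$. We record a uniqueness property:

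> (U) For each pair $(r,n)$, at most one revision $s$ has $n_s=n$ and $b_s\le r\le s$.

Indeed, such an $s$ must be the first stage from $r$ on at which $y^s$ and $y^{s+1}$ differ on $[0,n]$.

**Lemma 3.**
$$\sum_{s\text{ a revision}}(\rho_{s+1}-\rho_{b_s})\le\frac\kappa c\sum_{i\le N}\|\phi_i\|.$$

*Proof.* Put $\psi_i^r=\phi_i^{r+1}-\phi_i^r$. Fix a revision $s$, and write $n=n_s$, $b=b_s$ and $v=y^s_n$. The states $\omega^b,\ldots,\omega^{s+1}$ have the same period-$n$ history $h$, and
$$g_b(h)=v\ne g_{s+1}(h).$$
Between stages $b$ and $s+1$, agent $i$'s belief at $h$ increases by
$$\Delta_i=\sum_{r=b}^sW_i^{\psi_i^r}(h,\cdot).$$

For $r\in[b,s]$ we have $r\ge n$. By Lemma 2(i), the theory $f_{i,k(i,r)}$ is unrefuted at $h$ and predicts $v$. By Lemma 2(ii), therefore,
$$\Delta_i(v)\ge c(\rho_{s+1}-\rho_b)\quad\text{for every }i.$$

Since the outcome changes, (2) implies that $\Delta_i(v)\le\kappa\sum_{v'\ne v}\Delta_i(v')$ for some $i$. As $v=y_n^r$ for all $r\in[b,s]$, it follows that
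$$c(\rho_{s+1}-\rho_b)\le\kappa\sum_{i\le N}\sum_{r=b}^sD_i^{\psi_i^r}(\omega^r,n).$$

Sum over all revisions. By (U), no pair $(r,n)$ is counted twice. Applying (1) to the array $\psi_i^r$ and the state $\omega^r$, we bound the resulting right-hand side by
$$\kappa\sum_i\sum_r\sum_nD_i^{\psi_i^r}(\omega^r,n)\le\kappa\sum_i\sum_r\|\psi_i^r\|\le\kappa\sum_i\|\phi_i\|.\qquad\square$$

#### A.2.3. The record of revisions

Fix a computable pairing function with $\langle b,n\rangle\ge b$, and let
$$B=\{\langle b_s,n_s\rangle:s\text{ is a revision}\}.$$

Recording the changes of an approximation in an enumerable set, and deriving K-triviality from a bound on their cost, are standard techniques (Nies, 2009, Chapter 5). The first part of the next proof is the argument of Kučera and Slaman (2001).

**Lemma 4.** *$B$ is K-trivial relative to $x$.*

*Proof.* Write $m^x(\ell)=\sum_{j:\ell_j=\ell}\eta_j$, where $(\ell_j,\eta_j)_{j\ge0}$ is computable from $x$ and each $\eta_j$ is a positive rational.

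For each $d\ge1$, attempt to define stages recursively by $q_{-1}=0$ and
$$p_j=\max\{\ell_j,q_{j-1}\},\qquad q_j=\min\{q:\rho_q\ge\rho_{p_j}+2^{-d}\eta_j\}.$$
Let $O_d$ be the union of the intervals $(\rho_{p_j},\rho_{p_j}+2^{1-d}\eta_j)$ over all $j$ for which $p_j$ is defined. The sets $O_d$ form an $x$-test. If some $q_j$ fails to exist, then $\rho\in O_d$. Since $x\in\mathcal X$, we can fix a $d$ for which all the stages are defined. The intervals $I_j=[\rho_{p_j},\rho_{q_j})$ are then disjoint, and $I_j$ has length at least $2^{-d}\eta_j$.

Let $B_r$ be the part of $B$ contributed by revisions $s<r$. For each $j$, give weight $\eta_j$ to each distinct string among $B_r|\ell_j$, $r\ge q_j$. Adding over $j$ defines an array $e$ that is enumerable relative to $x$ and satisfies
$$e(B|\ell)\ge m^x(\ell)\quad\text{for all }\ell.$$

The number of strings that receive $\eta_j$ is at most one plus the number of revisions $s\ge q_j$ with $b_s<\ell_j$. For each such revision, $I_j\subset[\rho_{b_s},\rho_{s+1})$, because $\ell_j\le p_j$. Hence, by Lemma 3,
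$$\|e\|\le\|m^x\|+2^d\sum_{s\text{ a revision}}(\rho_{s+1}-\rho_{b_s})<\infty.$$
Thus $m^x$ dominates $e$ up to a constant, which proves the claim. □

#### A.2.4. Completion of the proof of Theorem 1

At each history $h_t(\omega)$, the stage-$s$ beliefs converge to the true beliefs. Since $\omega$ is regularly generated, $g_s(h_t(\omega))=y_t$ for all large $s$. By induction on $t$, the sequences $y^s$ converge pointwise to $y$. Define
$$\tau(t)=\min\{r\ge t:\ y^s\text{ agrees with }y\text{ on }[0,t]\text{ for all }s\ge r\}.$$

We claim that $\tau$ is computable from $x\oplus B$. For $r\ge t$,
$$\tau(t)>r\iff\text{some revision }s\ge r\text{ has }n_s\le t\text{ and }b_s\le r. \tag{4}$$
The implication from right to left is immediate. For the converse, take the first $s\ge r$ at which $y^s$ and $y^{s+1}$ differ on $[0,t]$. It is a revision with $n_s\le t\le r$. Since $y^r,\ldots,y^s$ agree on $[0,n_s]$, we have $b_s\le r$.

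To decide the right-hand side of (4), use $B$ to list the finitely many codes $\langle b,n\rangle\in B$ with $b\le r$ and $n\le t$. By (U), each comes from exactly one revision. Use $x$ to find that revision and compare it with $r$. This proves the claim. As $y_t=y_t^{\tau(t)}$, the state $\omega$ is also computable from $x\oplus B$.

Now consider any simplicity-based agent, whether or not she belongs to the population. Her sequence $D(\omega,t)$ is enumerable relative to $x\oplus B$, and it is summable by (1). By Lemma 4 and (F3), $\rho$ is $(x\oplus B)$-random. Lemma 1 gives
$$D(\omega,t)=o(\rho-\rho_{\tau(t)}). \tag{5}$$

Let $k(s)$ be the first index in her list whose theory agrees with $g_s$ at all histories of periods $0,\ldots,s$. The map $s\mapsto k(s)$ is computable without an oracle. By (S2), there is $c'>0$ such that
$$\phi(k)\ge c'\sum_{s:k(s)=k}\delta_s\quad\text{for all }k.$$
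For $s\ge\tau(t)$, the theory $f_{k(s)}$ is unrefuted at $h_t(\omega)$ and predicts $y_t$. Therefore
$$R(h_t,y_t)\ge c'(\rho-\rho_{\tau(t)}). \tag{6}$$
Together, (5) and (6) give (3). □

### A.3. Proof of Theorem 2

(a) When $|X|=1$, the sequence $x$ is computable. The preceding proof shows that $y$ is computable from a K-trivial set $B$. By (F3), $y$ is K-trivial.

(b) Fix a simplicity-based agent, and write $R_t=R(h_t,y_t)$ and $D_t=D(y,t)$. For each string $\sigma$, let $k(\sigma)$ be the first index whose theory generates $\sigma$ in the first $|\sigma|$ periods. By (S2), $\phi(k)$ dominates $\sum_{\sigma:k(\sigma)=k}m(\sigma)$ up to a constant. Using next the K-triviality of $y$ and then the universality of $m$, we obtain positive constants such that
$$R_t\ge c_1\sum_{n>t}m(y|n)\ge c_2\sum_{n>t}m(n)\ge c_3\sum_{n>t}\delta_n=c_3(\rho-\rho_{t+1}). \tag{7}$$
By (F3), $\rho$ is $y$-random. Lemma 1, applied to $(D_t)$ with $Z=y$ and $\tau(t)=t+1$, now gives $D_t=o(R_t)$. Thus $y$ is a norm.

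Next, $\sum_tR_t=\infty$. Otherwise Lemma 1 would also apply to $(R_t)$, contradicting (7). Choose $T$ such that $D_t<R_t/2$ for all $t\ge T$. Then choose $T'$ and rationals $\beta_t\in(0,R_t/2)$, for $T\le t\le T'$, whose sum exceeds $\|\phi\|$.

For each such $t$, (S1) provides a theory that is first refuted along $y$ in period $t$. Raise its weight by $\beta_t$. The agent remains simplicity-based. In a period $t<T$, all the added weight supports $y_t$, and it exceeds the entire original weight. In a period $t\ge T$, the other outcomes together have weight at most $D_t+R_t/2<R_t$. Hence $y_t$ is the unique maximizer in every period. □

### A.4. Proof of Proposition 1

We use the construction of Hutter and Muchnik (2007, Section 4), with a biased coin. Let $M$ be a universal semimeasure, and let $\mu$ be the i.i.d. measure that gives 1 probability $2/3$. Define $y$ recursively: with $\sigma=y|t$, put $y_t=0$ if $M(\sigma0)\le\mu(\sigma0)$, and $y_t=1$ otherwise.

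Induction gives $M(y|t)\le\mu(y|t)$ for all $t$. By Levin's characterization of randomness (see Hutter and Muchnik, 2007, Definition 5), $y$ is $\mu$-random. In particular, 0 has limiting frequency $1/3$ in $y$.

Applying the same recursion to increasing approximations of $M$ gives computable sequences that increase lexicographically to $y$. Hence the set $S$ of strings $\sigma$ that are lexicographically at most the initial segment of $y$ of the same length is computably enumerable. It is closed under prefixes, so $\nu(\sigma)=\mu(\sigma)\mathbf 1_S(\sigma)$ is an enumerable semimeasure. Therefore
$$M_1=\frac{M+4\nu}{5}\qquad\text{and}\qquad M_2=\frac{M+4\mu}{5}$$
are universal semimeasures.

At $\sigma=y|t$, the semimeasure $\nu$ favors $y_t$ over the other outcome by $\mu(\sigma)/3$, whichever value $y_t$ takes. The measure $\mu$ favors 1 by the same amount. Moreover,
$$|M(\sigma0)-M(\sigma1)|\le M(\sigma)\le\mu(\sigma)<\tfrac43\mu(\sigma).$$
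Thus $M_1$ strictly predicts $y_t$, and $M_2$ strictly predicts 1. Let two agents use $M_1$ and one use $M_2$. Their majority generates $y$, and the third agent is wrong exactly when $y_t=0$. □
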